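# The cost of approaching the optimal value from below in constrained level methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaréchal, Nemirovskii and Nesterov gave two level methods for convex programs with functional constraints. Their efficiency estimate $O(\varepsilon^{-2}\ln(1/\varepsilon))$ contains a logarithm that is absent in the unconstrained case. We show that in high dimension both methods attain this estimate, for every fixed choice of their parameters.

We then determine what any method, even a randomized one, must pay for approaching the optimal value $f^*$ from below. Let the objective be known and the constraint be given by a first-order oracle. Let the Lipschitz constants and the Euclidean diameter of the domain be at most 1, and let the dimension be unrestricted. If the oracle may be called only where the objective is at most $f^*+\varepsilon$, the complexity is $\Theta(\varepsilon^{-2}\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$, and a new variant of the level method attains it. If the oracle may be called only where the objective is at most $f^*$, the complexity is $\exp(\pi/(\sqrt2\,\varepsilon))$, up to a factor polynomial in $1/\varepsilon$.

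**Keywords:** nonsmooth optimization, level methods, functional constraints, lower complexity bounds.

## 0. Introduction

**0.1.** Consider the convex program

$$f^*=\min\{f(x)\mid x\in Q,\ G(x)\le 0\},$$

where $f$ and $G$ have Lipschitz constant $L$ and $Q$ has diameter $D$. Put $V=LD$. The Constrained Level Method (CLM) and the Constrained Newton Method (CNM) of [LNN 1991] both work with increasing lower bounds on $f^*$. They find a point with $f\le f^*+\varepsilon$ and $G\le\varepsilon$ in

$$O\big((V/\varepsilon)^2\ln(V/\varepsilon)\big)\tag{0.1}$$

oracle calls. The authors attribute the logarithm to the search for $f^*$.

The scheme of CNM, which solves a parametric equation from the left, has been widely used since; see [Ne. 2018], [BF 2008], [HJN 2015]. Later analyses keep a logarithm. In [ABDFR 2019] the number of subproblems is $O(\ln(C/\varepsilon))$, where $C$ involves the initial slope of the value function. In [DLL 2024] the extra factor is bounded in terms of the Lagrange multipliers, and is $\ln(1/\varepsilon)$ when they are large.

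The problem itself does not require a logarithm: the switching subgradient method [Po. 1967], [NYu 1983] needs only $O((V/\varepsilon)^2)$ calls. We therefore ask whether (0.1) is sharp for the two methods, and whether an extra cost is unavoidable when $f^*$ is approached from below. We know of no earlier lower bound beyond $(V/\varepsilon)^2$ for either question.

**0.2.** The estimate (0.1) is sharp (Section 2). For either method, any fixed parameters and all small $\varepsilon$, we give a problem, a starting point and an oracle for which the order (0.1) is attained. The objective is linear, there is one piecewise linear constraint, and Slater's condition holds. The dimension is of the order (0.1).

**0.3.** For the second question, suppose that $f$ is known and only $G$ is given by the oracle. We say that a run has *overshoot at most* $\omega$ if every point at which the oracle is called satisfies

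$$f(x_i)\le f^*+\omega.\tag{0.2}$$

Kelley's outer approximation method [Ke. 1960] has overshoot zero. So have the Newton and secant schemes of [ABDFR 2019], provided their inner solver stays in the current sublevel set of $f$. When $f$ is linear and CNM starts at an infeasible minimizer of $f$ on $Q$, its overshoot is at most the initial constraint violation.

Let $N(\varepsilon,\omega)$ be the worst-case number of calls needed by the best method obeying (0.2), with no bound on the dimension. For $\omega>0$ put

$$\Gamma(\omega)=\min\{k\in\mathbb Z\mid k\ge2,\ k^k\ge V/\omega\}.$$

Thus $\Gamma(\omega)\sim\ln(V/\omega)/\ln\ln(V/\omega)$ as $\omega\to0$. Our main result (Section 5) states that, for $\varepsilon\le V/110$,

$$N(\varepsilon,\omega)=\Theta\big(\Gamma(\omega)\,(V/\varepsilon)^2\big)\qquad\text{if }\ \Gamma(\omega)\le e^{2V/\varepsilon},\tag{0.3}$$

$$\ln N(\varepsilon,0)=\frac{\pi}{\sqrt2}\,\frac V\varepsilon+O\big(\ln(V/\varepsilon)\big).\tag{0.4}$$

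For $\omega\ge V$ there is no restriction, and (0.3) is the classical estimate. For $\omega=\varepsilon$, the bound (0.1) can be improved by a factor of order $\ln\ln(V/\varepsilon)$ and no more. For $\omega=0$ the complexity is finite but exponential. In particular, no scheme with overshoot zero has a dimension-free estimate polynomial in $V/\varepsilon$ alone.

**0.4.** Three ideas are involved.

**A. Raising the lower bound from a distance** (Section 3.1). To test a level $\tau$ far above the values known to be allowed, we shrink the set $\{x\in Q\mid f(x)\le\tau\}$ towards the current point and minimize $G$ on the small copy. Either $G$ decreases, or we have proved that $\tau<f^*$. The cost of the test does not depend on the shrinking ratio, and balancing the two outcomes gives $\Gamma(\omega)$. Contracted domains are used for a different purpose in [DN 2023]. A similar balance gives the bounds of type $\ln/\ln\ln$ for Newton's method in [Ra. 1992].

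**B. Hiding one problem behind another** (Section 4). We arrange $K$ copies of the hard function of [NYu 1983] in a sequence. A method can see a later copy only by finishing the current one, or by calling the oracle where $f$ is much larger. The second option is unsafe, because the sequence might end at the current copy. Randomized methods are handled by the usual device of random directions, as in [WS 2016].

**C. Triangular configurations** (Sections 3.2 and 4, Appendix). The largest possible $K$ is governed by configurations of points and affine functions in which the $k$-th function separates the first $k$ points from the others. Their margin is of order $1/\ln K$. This is the classical growth of the triangular truncation [KP 1970]; sharp constants for related problems are in [Ma. 1993] and [FSSS 2003]. We prove a version for affine functions and the diameter, which gives the constant in (0.4).

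**Main notations.** We write $|\cdot|$ for the Euclidean norm and $\operatorname{proj}(x,S)$ for the projection of $x$ onto a closed convex set $S$. We put $Q(t)=\{x\in Q\mid f(x)\le t\}$.

## 1. Problem

**(CMin)** *minimize $f(x)$ subject to $x\in Q$, $G(x)\le0$.*

**Assumptions on the data.** The set $Q\subset\mathbb R^n$ is convex and compact, with diameter at most $D$. The functions $f$ and $G$ are convex and $L$-Lipschitz on $Q$, and $V=LD$. The problem is feasible, $x^*$ is a solution, and $f^*=f(x^*)$. A method is given $Q,f,L,D$. All our hard examples have a linear objective, so knowing $f$ there amounts to a single evaluation of $f$ and its gradient.

**Oracle.** At $x\in Q$ it returns $G(x)$ and a subgradient $G'(x)$ with $|G'(x)|\le L$. Only oracle calls are counted.

**Accuracy measure.** An *$\varepsilon$-solution* is a point $x\in Q$ with $f(x)\le f^*+\varepsilon$ and $G(x)\le\varepsilon$.

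**Complexity.** A run *succeeds* if it obeys (0.2) and returns an $\varepsilon$-solution. The returned point need not have been submitted to the oracle. For fixed $V$, let $N(\varepsilon,\omega)$ be the least $N$ for which some randomized method makes at most $N$ calls and succeeds with probability at least $2/3$, for every problem in every dimension and every admissible oracle. Our upper bounds use deterministic methods.

We use the following result on the Level Method (LM).

**Fact 1.1** ([LNN 1991], Section 2.2.1, with $\lambda=1-1/\sqrt2$). Let LM minimize $G$ on a compact convex set $S\subset Q$ of diameter at most $D'$, and let $\Delta>0$. All its calls are made in $S$. After at most $4(LD'/\Delta)^2+1$ calls, its *gap* is at most $\Delta$. The gap is the best value found minus the minimum over $S$ of the cutting-plane model.

## 2. A lower bound for CLM and CNM

### 2.1. Notation

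We recall the two methods from [LNN 1991, Section 4], for a linear objective. After calls at $x_1,\dots,x_i$, put

$$G_i(x)=\max_{j\le i}\{G(x_j)+G'(x_j)^T(x-x_j)\},\qquad f_*(i)=\min\{f(x)\mid x\in Q,\ G_i(x)\le0\}.$$

Both methods set $x_{i+1}=\operatorname{proj}(x_i,Q_i)$ for a level set $Q_i$ defined below. Their $i$-th approximate solution is a convex combination of $x_1,\dots,x_i$.

**CNM** has parameters $\lambda\in(0,1)$ and $\mu\in(1/2,1)$. Let

$$\kappa_*(i;t)=\min_{x\in Q}\max\{f(x)-t,\ G_i(x),\ 0\},$$

$$\kappa^*(i;t)=\min\big\{\max\{u-t,v,0\}\ \big|\ (u,v)\in\operatorname{conv}\{(f(x_j),G(x_j))\}_{j\le i}\big\}.$$

Set $t_i=f_*(i)$ if $i=1$ or $\kappa_*(i;t_{i-1})>\mu\kappa^*(i;t_{i-1})$, and $t_i=t_{i-1}$ otherwise. Then

$$l(i)=(1-\lambda)\kappa_*(i;t_i)+\lambda\kappa^*(i;t_i),\qquad Q_i=\{x\in Q\mid \max\{f(x)-t_i,G_i(x)\}\le l(i)\}.$$

**CLM** has parameters $\lambda,\mu\in(0,1)$. Let

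$$h_i(\alpha)=\min_{j\le i}\{\alpha(f(x_j)-f_*(i))+(1-\alpha)G(x_j)\},\qquad I_i=\{\alpha\in[0,1]\mid h_i(\alpha)\ge0\}.$$

Start with $\alpha_1=1/2$. If $\alpha_i$ lies in the segment $I_i$ at distance at least $\mu|I_i|/2$ from both ends, then $\alpha_{i+1}=\alpha_i$. Otherwise $\alpha_{i+1}$ is the midpoint of $I_i$. Finally,

$$l(i)=\alpha_if_*(i)+\lambda h_i(\alpha_i),\qquad Q_i=\{x\in Q\mid\alpha_if(x)+(1-\alpha_i)G_i(x)\le l(i)\}.$$

Put $\sigma=(1-\lambda)(1-\mu)$ for CNM and $\sigma=(1-\lambda)\mu/4$ for CLM.

### 2.2. The example

**A. Description.** Let $0<\varepsilon\le\mu V/160$. Multiplying $f$ and $G$ by a common positive factor does not change the iterates, so we take $V=5$. Put

$$a=2\varepsilon\le\frac\mu{16},\qquad\rho=\frac\sigma{12},\qquad m=\Big\lfloor\frac1{4a^2}\Big\rfloor,\qquad K=\Big\lfloor\frac{\ln(1/(3a))}{\ln(1/\rho)}\Big\rfloor,\qquad M=K(m+1).$$

The variables are $x=(s,z,y)$, and

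$$Q=[0,1]\times[0,2a]^{K+1}\times\{y\in\mathbb R^{Km}\mid|y|\le1\},\qquad f(x)=s.$$

For $1\le k\le K$, *block* $k$ consists of the *leading piece* $a-z_k$, followed by the $m$ pieces

$$a+z_k-y_{k,r}-\rho^ks,\qquad r=1,\dots,m.$$

List the blocks in order, and call their pieces $\ell_1,\dots,\ell_M$. Add one last leading piece, $\ell_{M+1}=a-z_{K+1}$. The constraint is $G=\max_j\ell_j$. The oracle returns the gradient of the first active piece, and the starting point is $x_1=0$.

All gradients have norm at most $\sqrt3$. Since $K\le1/a$, the squared diameter is at most $5+4a^2(K+1)\le6$. Hence $V=5$ is admissible. Since $\rho^K\ge3a$, the point $(1,a\mathbf 1,0)$ is feasible and $(1,\frac32a\mathbf 1,0)$ is strictly feasible.

**Remark 2.2.1.** Suppose that $G_j=\max\{\ell_1,\dots,\ell_j\}$ for all $j\le i$, and that $\ell_i$ belongs to one of the blocks $1,\dots,k$, where $k\le K$. Then, with $f_*(0)=0$,

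$$f_*(i)\le2a\rho^{1-k},\qquad 0\le f_*(i)-f_*(i-1)\le4a^2.\tag{2.1}$$

□ Take $s=2a\rho^{1-k}$ and $z=a\mathbf 1$. Take $y_{k,r}=2a$ for all $r$, and set the other coordinates of $y$ to zero. This point lies in $Q$, and all pieces of blocks $1,\dots,k$ are nonpositive there. This proves the first inequality.

The sequence $f_*$ is nondecreasing and $f_*(1)=0$. For $i\ge2$, take a point realizing $f_*(i-1)$. We may assume that $z=a\mathbf 1$ there: every $z$-coordinate occurring in $G_{i-1}$ is at least $a$, and lowering it to $a$ preserves $G_{i-1}\le0$.

Combine this point with $(1,a\mathbf 1,0)$, using weights $1-4a^2$ and $4a^2$. If $\ell_i$ contains a $y$-coordinate, reset that coordinate to $2a$; it occurs in no earlier piece. The resulting point has $|y|^2\le(1-4a^2)^2+4a^2\le1$, $G_i\le0$ and $s\le f_*(i-1)+4a^2$. ■

**B. Lower estimate.**

**Theorem 1.** *Let $0<\varepsilon\le\mu V/160$, and run CLM or CNM on the above example, which has dimension $M+2$. Each of the first $M$ approximate solutions violates the constraint by at least $2\varepsilon$, and*

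$$M\ \ge\ \frac1{400}\Big(\frac V\varepsilon\Big)^2\left\lfloor\frac{\ln(V/(30\varepsilon))}{\ln(12/\sigma)}\right\rfloor .$$

**Proof.**

**B.1.** The bound on $M$ follows from $m+1>1/(4a^2)$ and $a=10\varepsilon/V$. We prove by induction that, for $i\le M$:

(a) $x_i$ vanishes in every $y$- or $z$-coordinate that does not occur in $\ell_1,\dots,\ell_{i-1}$;

(b) the first active piece at $x_i$ is $\ell_i$.

By (a), every convex combination of the iterates has $z_{K+1}=0$, and hence $G\ge a$. This gives the theorem.

Both statements hold for $i=1$, since all pieces equal $a$ at the origin. Assume that they hold up to some $i<M$. In B.2 and B.3 we show that

$$G_i(x_{i+1})\le(1-\sigma)a,\qquad f(x_{i+1})\le4(a+f_*(i)).\tag{2.2}$$

**B.2.** Consider CNM. We have $0\le t_i\le f_*(i)$, and the point $x_1$ gives $\kappa^*(i;t_i)\le a$. If the parameter is reset at step $i$, then $\kappa_*(i;t_i)=0$. Otherwise $\kappa_*(i;t_i)\le\mu a$. Thus

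$$l(i)\le((1-\lambda)\mu+\lambda)a=(1-\sigma)a,$$

and (2.2) follows from $x_{i+1}\in Q_i$.

**B.3.** Consider CLM. For $j\le i$ we have $f(x_j)\ge0=f(x_1)$ and $G(x_j)\ge a=G(x_1)$. Therefore

$$h_j(\alpha)=(1-\alpha)a-\alpha f_*(j),\qquad I_j=[0,\beta_j],\qquad\beta_j=\frac a{a+f_*(j)}.$$

The numbers $\beta_0=1,\beta_1,\dots$ do not increase. By induction on $j$, the rule for the weights gives

$$\beta_{j-1}/2\le\alpha_j\le(1-\mu/2)\beta_{j-1}.$$

By (2.1), $\beta_{i-1}\le(1+4a)\beta_i\le(1+\mu/4)\beta_i$. Hence

$$\beta_i/2\le\alpha_i\le(1-\mu/4)\beta_i.$$

In particular $h_i(\alpha_i)\ge0$, so $Q_i$ is nonempty. The upper bound on $\alpha_i$ also gives

$$\alpha_if_*(i)\le(1-\mu/4-\alpha_i)a\le(1-\mu/4)(1-\alpha_i)a.$$

Consequently

$$\alpha_if(x_{i+1})+(1-\alpha_i)G_i(x_{i+1})\le(1-\lambda)\alpha_if_*(i)+\lambda(1-\alpha_i)a\le(1-\alpha_i)(1-\sigma)a.$$

Since $f\ge0$, this yields the first inequality of (2.2). Since $G_i\ge a-z_1\ge-a$ on $Q$, it also yields $f(x_{i+1})\le2a/\alpha_i\le4a/\beta_i$, which is the second.

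**B.4.** Consider the map that sets to zero all $y$- and $z$-coordinates absent from $\ell_1,\dots,\ell_i$. It sends $Q_i$ into itself, fixes $x_i$, and does not increase distances. By uniqueness of the projection it fixes $x_{i+1}$. This proves (a).

At $x_{i+1}$, the pieces $\ell_1,\dots,\ell_i$ are smaller than $a$, by (2.2). Every leading piece not yet returned equals $a$, and the other pieces of its block are at most $a$. This proves (b) when $\ell_{i+1}$ is a leading piece.

Otherwise $\ell_{i+1}$ lies in a block $k$ whose leading piece has been returned. By (2.1) and (2.2), the point $x_{i+1}$ satisfies

$$z_k\ge\sigma a,\qquad\rho^ks\le4\rho^k(a+2a\rho^{1-k})\le12\rho a=\sigma a.$$

All remaining pieces of block $k$ therefore have the same value $a+z_k-\rho^ks\ge a$. The first of them is $\ell_{i+1}$, so (b) holds again. ■

## 3. Methods with bounded overshoot

### 3.1. Homothetic Level Method (HLM)

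**A. Description of HLM**

**Parameters:** $\omega>0$, $\Gamma=\Gamma(\omega)$, $\theta=1/(2\Gamma)$.

**Initialization:** $\bar x$ minimizes $f$ on $Q$, and $\eta=V/4$.

**One round:**

1) Call the oracle at $\bar x$ and set the *ceiling* $T=f(\bar x)+\omega$.

2) While $G(\bar x)>\eta$, perform the following *test*. Put
$$\tau=f(\bar x)+\Gamma\,(T-f(\bar x)),\qquad S=\bar x+\theta\,(Q(\tau)-\bar x).$$
Run LM for $G$ on $S$ until the gap is at most $\theta\eta/2$, and let $x'$ be the best point found. If $G(x')\le G(\bar x)-\theta\eta/2$, replace $\bar x$ by $x'$ (a *descent*). Otherwise replace $T$ by $\tau$ (a *raise*).

3) Set $y_1=\bar x$. For $j=1,\dots,(V/\eta)^2+1$:

- Call the oracle at $y_j$.
- If $G(y_j)\le\eta$, let $\hat x$ minimize $f$ on $\{x\in Q\mid|x-y_j|\le\eta/L\}$. Otherwise keep the previous $\hat x$.
- Put $Y_j=\{x\in Q(f(\hat x))\mid G(y_j)+G'(y_j)^T(x-y_j)\le0\}$. If $Y_j$ is empty, go to 4). Otherwise set $y_{j+1}=\operatorname{proj}(y_j,Y_j)$.

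4) The result of the round is $\hat x$. Replace $\bar x$ by $\hat x$ and $\eta$ by $\eta/2$.

Step 2 reduces the constraint violation. Step 3, a variant of the switching subgradient method, brings the objective back to a value at most $f^*$.

**B. Efficiency estimate.**

**Proposition 2.** *HLM has overshoot at most $\omega$. For every $\varepsilon\in(0,V)$, it produces a point with $f\le f^*$ and $G\le\varepsilon$ within $8600\,\Gamma(\omega)(V/\varepsilon)^2$ calls.*

**Proof.** We show that a round starting with

$$f(\bar x)\le f^*,\qquad G(\bar x)\le4\eta\tag{HLM.1}$$

ends with $f(\hat x)\le f^*$ and $G(\hat x)\le2\eta$, so that (HLM.1) holds for the next round. It holds initially, because $G\le G(x^*)+V\le V$ on $Q$.

**B.1.** Suppose that $\tau\ge f^*$ in a test. Then $S$ contains $\bar x+\theta(x^*-\bar x)$, and by convexity

$$\min_SG\le(1-\theta)G(\bar x)<G(\bar x)-\theta\eta.$$

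The test is then a descent. So a raise occurs only when $\tau<f^*$, and we always have $T\le f^*+\omega$.

Let $d=T-f(\bar x)$. Initially $d=\omega$. On $S$, convexity gives

$$f\le f(\bar x)+\theta\Gamma d=f(\bar x)+d/2.$$

Hence a descent leaves at least half of $d$, while a raise multiplies $d$ by $\Gamma$. In particular $d$ stays positive, and all calls in steps 1 and 2 satisfy $f<T\le f^*+\omega$.

**B.2.** Each descent lowers $G(\bar x)$ by at least $\eta/(4\Gamma)$, so there are at most $12\Gamma$ descents. Just after the $R$-th raise,

$$\omega\,\Gamma^R\,2^{-12\Gamma}\le d<f^*-f(\bar x)\le V\le\omega\,\Gamma^\Gamma.$$

Since $\Gamma\ge2$, this gives $R<13\Gamma$. A round thus contains at most $25\Gamma$ tests. The diameter of $S$ is at most $\theta D$, so by Fact 1.1 each test costs at most $16(V/\eta)^2+1$ calls.

**B.3.** In step 3, the point $\hat x$ is defined from $j=1$ on, and $G(\hat x)\le2\eta$ by the Lipschitz property. We have $f(y_{j+1})\le f(\hat x)$, and an update at step $j$ gives $f(\hat x)\le f(y_j)$. So $f(\hat x)$ never increases, and all calls satisfy $f\le f(y_1)<T$.

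Suppose that $f(\hat x)>f^*$ at the end. Then this holds throughout step 3, and $x^*\in Y_j$ for every $j$. We claim that

$$|y_{j+1}-y_j|\ge\eta/L.$$

If $G(y_j)>\eta$, this follows from the linear inequality defining $Y_j$. If $G(y_j)\le\eta$ and the claim fails, then $y_{j+1}$ lies strictly inside the ball used to define $\hat x$, and minimizes $f$ on the intersection of that ball with $Q$. By convexity it minimizes $f$ on $Q$. Then $f(\hat x)\le f^*$, contrary to our assumption.

The projection inequality now gives $|y_{j+1}-x^*|^2\le|y_j-x^*|^2-(\eta/L)^2$. This cannot hold $(V/\eta)^2+1$ times in succession. Hence $f(\hat x)\le f^*$.

**B.4.** Since $V/\eta\ge4$ and $\Gamma\ge2$, a round costs at most

$$25\Gamma\big(16(V/\eta)^2+1\big)+(V/\eta)^2+2\le403\,\Gamma\,(V/\eta)^2$$

calls. The first round with $2\eta\le\varepsilon$ has $\eta>\varepsilon/4$. The total up to and including that round is at most $403\cdot16\cdot\frac43\,\Gamma(V/\varepsilon)^2$. ■

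### 3.2. Exterior Newton Method (ENM)

This is an inexact Newton scheme of the kind used in [LNN 1991] and [ABDFR 2019], with very accurate subproblems. Our contribution is its estimate, which involves no slope of the value function.

**A. Description of ENM**

**Parameters:** $\varepsilon\in(0,V)$ and $\eta=\varepsilon V/(V+\varepsilon)$.

**Initialization:** $p_1$ minimizes $f$ on $Q$.

**$k$-th stage:**

1) Run LM for $G$ on $Q(f(p_k))$ until the gap is at most $\varepsilon-\eta$. If the best point has $G\le\varepsilon$, return it.

2) Otherwise, choose a convex combination $\ell_k$ of the linearizations just computed whose minimum on $Q(f(p_k))$ equals that of the model. It exists by the minimax theorem.

3) Let $p_{k+1}$ minimize $f$ on $\{x\in Q\mid\ell_1(x)\le0,\dots,\ell_k(x)\le0\}$.

**B. Efficiency estimate.**

**Proposition 3.** *ENM has overshoot zero. It returns a point with $f\le f^*$ and $G\le\varepsilon$ after at most*

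$$\frac\pi2\exp\Big(\frac\pi{\sqrt2}\Big(\frac V\varepsilon+1\Big)\Big)$$

*stages, each of at most $16(V/\varepsilon)^4+1$ calls.*

**Proof.** Each $\ell_k$ minorizes $G$ on $Q$. Hence $f(p_1)\le f(p_2)\le\dots\le f^*$, and the overshoot is zero. The cost of a stage follows from Fact 1.1 and $\varepsilon-\eta\ge\varepsilon^2/(2V)$.

If stage $k$ does not return a point, then $\ell_k\ge\eta$ on $Q(f(p_k))$. So if stage $K\ge2$ is reached, then for all $k<K$ and $j\le K$,

$$\ell_k(p_j)\ge\eta\quad(j\le k),\qquad\ell_k(p_j)\le0\quad(j>k).$$

The Lemma in the Appendix bounds $K$ as stated, because $V/\eta=V/\varepsilon+1$. ■

## 4. A lower bound for all methods with bounded overshoot

### 4.1. Notation

Fix integers $K\ge2$ and $m\ge1$. We use the well-known square-root factorization of the triangular matrix of ones; see for instance [FHU 2023].

Let $c_j=4^{-j}\binom{2j}j$ for $j\ge0$, and $c_j=0$ for $j<0$. For $1\le j,k\le K$ define

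$$p_j=(c_{j-i})_{i=1}^K,\qquad q_k=(c_{i-k-1})_{i=1}^K,\qquad H=1+\frac{1+\ln K}\pi.$$

**Remark 4.1.1.** We have $q_K=0$ and

$$q_k^Tp_j=\begin{cases}1,&j>k,\\0,&j\le k,\end{cases}\qquad|q_k|^2\le H,\qquad|p_j-p_{j'}|^2\le2H.\tag{4.1}$$

□ The $c_j$ are the Taylor coefficients of $(1-z)^{-1/2}$. So $q_k^Tp_j$ is the coefficient of $z^{j-k-1}$ in $(1-z)^{-1}$. The inequality $c_j^2\le1/(\pi j)$ for $j\ge1$ gives $|p_j|^2\le H$ and $|q_k|^2\le H$. Finally, $p_j^Tp_{j'}\ge0$. ■

### 4.2. The family of problems

**A. Description.** Put

$$\gamma=m^{1/4},\qquad\delta=\frac1{2K^2},\qquad\rho=\frac\delta5,\qquad t_j=\gamma\rho^{K-j}.$$

The variables are $x=(s,u,y)\in\mathbb R\times\mathbb R^K\times\mathbb R^{Kmd}$, where the integer $d$ is chosen below. Let

$$Q=\operatorname{conv}\{(t_j,p_j)\mid1\le j\le K\}\times\{y\mid|y|\le\gamma\},\qquad f(x)=\gamma s.$$

Assign to each pair $(k,r)$, with $1\le k\le K$ and $1\le r\le m$, its own $d$ coordinates of $y$. Let $v_{k,r}$ have independent, equally likely entries $\pm d^{-1/2}$ in these coordinates, and zeros elsewhere. These vectors are independent and orthonormal. *Block* $k$ consists of the pieces

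$$\ell_{k,r}(x)=1-k\delta-q_k^Tu-\gamma\,v_{k,r}^Ty,\qquad r=1,\dots,m.$$

In problem $P_k$, the constraint $G$ is the maximum of the pieces in blocks $1,\dots,k$. The oracle returns the lexicographically first active piece, that is, its value and gradient.

**Remark 4.2.1.** Each $P_k$ is feasible, and its optimal value $f_k^*$ satisfies

$$f_k^*\le\gamma t_k.\tag{4.2}$$

For $x\in Q$ and $k<K$,

$$q_k^Tu\ge0,\qquad f(x)\ge\gamma t_{k+1}\,q_k^Tu.\tag{4.3}$$

All the problems admit common bounds $L,D$ with $LD=B$, where $B=\sqrt2\,(H+2\sqrt m)$.

□ The point $(t_k,\ p_k,\ \gamma^{-1}\sum_rv_{k,r})$ lies in $Q$. By (4.1), each piece of a block $j\le k$ equals $-j\delta$ there. This proves (4.2).

If $(s,u)=\sum_jw_j(t_j,p_j)$ is a convex combination, then $q_k^Tu=\sum_{j>k}w_j$. This proves (4.3).

The squared norms of all gradients are at most $H+\gamma^2$, and the squared diameter of $Q$ is at most $2H+5\gamma^2$. The product of these two numbers is at most $2(H+\frac74\gamma^2)^2\le B^2$. ■

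**B. Lower estimate.**

**Proposition 4.** *Let $K\ge2$ and $m\ge1$ be integers such that*

$$\frac{\sqrt2}\pi\ln K+10\sqrt m\le\frac V\varepsilon.\tag{4.4}$$

*Then $N(\varepsilon,\omega)\ge m$ for every $\omega\ge0$. If moreover $\omega\le V(10K^2)^{-K}$, then $N(\varepsilon,\omega)\ge Km/8$.*

**Proof.**

**B.1. Scaling.** After rescaling function values, we may assume that $V=B$. We have $B\le\frac{\sqrt2}\pi\ln K+4.7\sqrt m$ and $\ln K\le K-1$. So $BK/(K-1)$ is at most the left side of (4.4), and therefore

$$\varepsilon\le1-1/K.\tag{4.5}$$

Also $B\le10K^2\sqrt m=\gamma^2/\rho$. The additional hypothesis on $\omega$ thus implies

$$\omega\le B\rho^K\le\gamma t_1.\tag{4.6}$$

Consider a method that makes at most $N$ calls and succeeds on every problem with probability at least $2/3$. We may assume $N\le Km$. The data $Q,f,L,D$ given to the method depend neither on $k$ nor on the vectors $v_{k,r}$. Probabilities below refer to these vectors together with the method's random seed.

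**B.2. Pieces not yet returned.** Fix a sequence of at most $N$ index pairs. Answer the successive calls with the corresponding pieces, whether or not they are active. Let $x=(s,u,y)$ be the next point the method produces, either a call or its result. If that point is undefined or outside $Q$, take a fixed point of $Q$ instead.

The point $x$ depends only on the seed and on the vectors named in the sequence. For a pair $(k,r)$ outside the sequence, Hoeffding's inequality gives

$$\Pr\{\gamma|v_{k,r}^Ty|>\delta/4\}\le2\exp\big(-d\delta^2/(32m)\big).$$

There are at most $(Km)^{N+2}$ choices of a sequence and a pair. Choose $d$ so large that the union of these events has probability at most $1/20$; a value polynomial in $K$ and $m$ suffices. Let $E$ be the complementary event.

The actual run on $P_K$ follows one of these sequences. So on $E$, every point $x\in Q$ produced in that run satisfies

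$$\big|\ell_{k,r}(x)-(1-k\delta-q_k^Tu)\big|\le\delta/4\quad\text{for all pieces not returned earlier.}\tag{4.7}$$

**B.3. The last block must be found.** Let $A$ be the event that $E$ holds and the run on $P_K$ succeeds. Then $\Pr A\ge2/3-1/20$.

Suppose that on $A$ some piece of block $K$ is never returned. By (4.7) and $q_K=0$, its value at the result is at least $1-K\delta-\delta/4>1-1/K$. This contradicts (4.5). So on $A$ all $m$ pieces of block $K$ are returned. In particular $N\ge m$.

**B.4. Skipping a block causes overshoot.** From now on assume (4.6). Call a block *complete* if all its pieces are returned in the run on $P_K$. Suppose that $A$ holds and that some block $k<K$ is not complete.

By B.3, there is a first call $x_i=(s,u,y)$ answered by a piece of a block $k'>k$. This piece has not been returned earlier. At $x_i$ it is at least as large as a piece of block $k$ that is never returned. Applying (4.7) to both pieces gives

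$$q_k^Tu\ge q_{k'}^Tu+(k'-k)\delta-\delta/2\ge\delta/2.$$

By (4.3), (4.2) and (4.6),

$$f(x_i)\ge\frac\delta2\,\gamma t_{k+1}=\frac52\,\gamma t_k>f_k^*+\omega.$$

All earlier answers came from blocks $1,\dots,k$, so they are also the answers of the oracle of $P_k$. With the same seed, the method therefore calls the oracle of $P_k$ at $x_i$. It fails on $P_k$.

**B.5. Counting.** Suppose that $N\le(K-1)m/4$. Then at most $(K-1)/4$ blocks are complete in any run. So there is a fixed $k<K$ whose block is complete with probability at most $1/4$. By B.4, the method fails on $P_k$ with probability at least

$$\frac23-\frac1{20}-\frac14>\frac13.$$

The failure probability then exceeds $1/3$ for some fixed choice of the vectors, a contradiction. Hence $N>(K-1)m/4\ge Km/8$. ■

## 5. The complexity

**Theorem 5.** *There are absolute constants $C_1,C_2>0$ such that, in the setting of Section 1, the following hold for $0<\varepsilon\le V/110$.*

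*(i) If $\omega>0$ and $\Gamma(\omega)\le e^{2V/\varepsilon}$, then*

$$C_1\,\Gamma(\omega)\,(V/\varepsilon)^2\le N(\varepsilon,\omega)\le C_2\,\Gamma(\omega)\,(V/\varepsilon)^2.$$

*In particular, $N(\varepsilon,\varepsilon)$ is of order $(V/\varepsilon)^2\ln(V/\varepsilon)/\ln\ln(V/\varepsilon)$.*

*(ii) With overshoot zero,*

$$C_1\exp\Big(\frac{\pi V}{\sqrt2\,\varepsilon}\Big)\le N(\varepsilon,0)\le C_2\Big(\frac V\varepsilon\Big)^4\exp\Big(\frac{\pi V}{\sqrt2\,\varepsilon}\Big).$$

**Proof.** The upper bounds are Propositions 2 and 3.

For the lower bound in (i), write $\Gamma=\Gamma(\omega)$ and take

$$m=\big\lfloor(V/(110\varepsilon))^2\big\rfloor\ge\tfrac12(V/(110\varepsilon))^2.$$

Since $2\sqrt2/\pi+1/11<1$, condition (4.4) holds for every $K$ with $2\le K\le\Gamma$.

If $\Gamma\le8$, the first assertion of Proposition 4 gives $N(\varepsilon,\omega)\ge\Gamma m/8$. If $\Gamma\ge9$, take $K=\lfloor(\Gamma-1)/4\rfloor\ge\max\{2,\Gamma/6\}$. By the minimality of $\Gamma$,

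$$(10K^2)^K\le(4K)^{2K}\le(\Gamma-1)^{\Gamma-1}<V/\omega.$$

The second assertion then gives $N(\varepsilon,\omega)\ge\Gamma m/48$.

For the lower bound in (ii), apply Proposition 4 with $m=1$ and $K=\big\lfloor\exp\big(\frac\pi{\sqrt2}(V/\varepsilon-10)\big)\big\rfloor$. ■

**Remark 5.1.** In the problems used for (i), the known point $(t_1,p_1,0)$ minimizes $f$ on $Q$ and violates the constraint by at most $V/B\le55\varepsilon$. The whole cost is thus incurred in reducing the violation by a constant factor. The lower bound with $\omega=55\varepsilon$ therefore applies to every method that starts there and whose overshoot is bounded by the initial violation, whatever its inner solver.

**Remark 5.2.** With $\omega=V$, HLM returns a point with $f\le f^*$ and $G\le\varepsilon$ in $O((V/\varepsilon)^2)$ calls. So the exponential cost in (ii) comes from restricting the calls, and not from asking for such a result.

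**Remark 5.3.** The problems used for (ii) have exponential dimension, and their objective varies over extremely small scales. The small scales cannot be avoided, since by Proposition 2 an overshoot of $Ve^{-V/\varepsilon}$ already permits polynomial complexity. We have not determined the polynomial factor in (ii), nor the exact order of $N(\varepsilon,\omega)$ when $\Gamma(\omega)>e^{2V/\varepsilon}$.

## Appendix

**Lemma.** *Let $K\ge2$ and $\eta>0$. Let $p_1,\dots,p_K$ be points of a Euclidean space with mutual distances at most $D$. Let $\ell_1,\dots,\ell_{K-1}$ be affine functions with gradients of norm at most $L$. If $\ell_k(p_j)\ge\eta$ for $j\le k$ and $\ell_k(p_j)\le0$ for $j>k$, then*

$$K\le\frac\pi2\exp\Big(\frac{\pi LD}{\sqrt2\,\eta}\Big).$$

**Proof.** Let $T$ be the Chebyshev polynomial of degree $K$. Its zeros are $\xi_j=\cos((j-\frac12)\pi/K)$ for $1\le j\le K$. Its critical points are $\zeta_k=\cos(k\pi/K)$ for $1\le k<K$. Define

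$$A_{kj}=\frac{\sin(k\pi/K)}{K(\xi_j-\zeta_k)},\qquad\Sigma=\sum_{k,j}A_{kj}\,\ell_k(p_j).$$

We bound $\Sigma$ from both sides.

1) *The matrix $A$.* We have $T'(x)/T(x)=\sum_j(x-\xi_j)^{-1}$. Taking $x=\zeta_k$ shows that each row of $A$ sums to zero. By partial fractions, distinct rows are then orthogonal. Differentiating the identity and using $(1-x^2)T''-xT'+K^2T=0$, we get

$$\sum_j(\xi_j-\zeta_k)^{-2}=-\frac{T''(\zeta_k)}{T(\zeta_k)}=\frac{K^2}{1-\zeta_k^2}.$$

So the rows of $A$ are orthonormal, and $A$ has operator norm 1.

2) *Upper bound.* Let $\bar p$ be the mean of the $p_j$. Then

$$\sum_j|p_j-\bar p|^2=\frac1K\sum_{j<j'}|p_j-p_{j'}|^2\le\frac{(K-1)D^2}2.$$

The row sums of $A$ vanish, so the Cauchy–Schwarz inequality gives

$$\Sigma=\sum_k(\nabla\ell_k)^T\sum_jA_{kj}(p_j-\bar p)\le\frac{(K-1)LD}{\sqrt2}.\tag{A.1}$$

3) *Lower bound.* The entry $A_{kj}$ is positive for $j\le k$ and negative for $j>k$. Hence $\Sigma\ge\eta\sum_k\sum_{j\le k}A_{kj}$. With $h=\pi/(2K)$,

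$$A_{kj}=\frac1{2K}\Big[\cot\big((k-j+\tfrac12)h\big)+\cot\big((k+j-\tfrac12)h\big)\Big].$$

The cotangent decreases on $(0,\pi)$, so

$$\sum_{j\le k}A_{kj}=\frac1{2K}\sum_{r=0}^{2k-1}\cot\big((r+\tfrac12)h\big)\ge\frac1\pi\int_{h/2}^{2kh+h/2}\cot\varphi\,d\varphi=\frac1\pi\ln\frac{\sin(k\pi/K+h/2)}{\sin(h/2)}.$$

The right side vanishes for $k=0$, so we may sum it over $k=0,\dots,K-1$. Using

$$\prod_{k=0}^{K-1}\sin\Big(\frac{k\pi}K+\frac h2\Big)=2^{1-K}\sin\frac\pi4\ge2^{-K},\qquad\sin\frac h2\le\frac\pi{4K},$$

we obtain

$$\Sigma\ge\frac{\eta K}\pi\ln\frac{2K}\pi.\tag{A.2}$$

Comparing (A.1) and (A.2) proves the Lemma. ■
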